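# A Short Proof of the Rate of Average Case $L_\infty$-Approximation with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

We give a short proof of Plaskota's theorem that an $r$-fold integrated Brownian motion can be recovered from $n$ values with Gaussian noise with an average uniform error of order $(\sigma/\sqrt n)^{(2r+1)/(2r+2)}\ln^{1/2}n$, and no better. The upper bound comes from an iterated moving average of equidistant observations. For the lower bound we translate the function and the noise together, leaving the data unchanged, and count disjoint translates of the event that the error is small. The only facts needed about Brownian motion are the reflection principle and the Cameron–Martin formula.

## 1. INTRODUCTION AND MAIN RESULT

How well a function can be recovered from finitely many inaccurate values depends on what is assumed about the function and the inaccuracies. This paper concerns the average case setting, in which both are Gaussian.

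Fix an integer $r\ge0$ and $1\le p<\infty$. Let $W$ be a standard Brownian motion on $[0,1]$, and let $f$ be the random element of

$$F^r=\{g\in C^r([0,1]) : g(0)=\dots=g^{(r)}(0)=0\}$$

with $f^{(r)}=W$. Its law is the $r$-fold Wiener measure. The data are

$$y=N(f)+x,\qquad N(f)=(f(t_1),\dots,f(t_n)),$$

where the points $t_j\in[0,1]$ need not be distinct and $x\sim\mathcal N(0,\sigma^2I_n)$ is independent of $f$. An approximation $\varphi$ assigns to $y$ a function $\varphi(y):[0,1]\to\mathbb R$. It is restricted only by the measurability needed to define its error

$$e^p_\infty(r,\sigma;\varphi,N)=\big(\mathbb E\,\|f-\varphi(y)\|_\infty^p\big)^{1/p}.$$

Let $e^p_\infty(r,\sigma;n)$ be the infimum of this error over all $\varphi$ and all $N$ with at most $n$ points.

For exact data the minimal error has order $n^{-(r+1/2)}\ln^{1/2}n$; see Ritter [14], Maiorov and Wasilkowski [7], and the account in [13]. For noisy data and the $L_2$-norm, see Plaskota [9] and Ritter [15]. The case of noisy data and the uniform norm was settled by Plaskota [13].

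**Main Theorem** (Plaskota). *There are constants $0<c\le C<\infty$, depending only on $r$ and $p$, such that for every $\sigma>0$ and all $n\ge n_0(r,\sigma)$,*

$$c\left(\frac{\sigma}{\sqrt n}\right)^{\frac{2r+1}{2r+2}}\ln^{1/2}n\;\le\; e^p_\infty(r,\sigma;n)\;\le\; C\left(\frac{\sigma}{\sqrt n}\right)^{\frac{2r+1}{2r+2}}\ln^{1/2}n .$$

The proof in [13] is the only earlier one known to us. Later work on Gaussian process regression treats related questions, such as the uniform error for a fixed function [19] and the $L_2$-error for a random one [18].

The lower bound in [13] has three stages. The measure is first conditioned to obtain independent $r$-fold Brownian bridges. An optimal design result from [10] then moves all observations to the midpoints of the bridges. Finally, the solution of the remaining finite dimensional $\ell_\infty$-problem is taken from [12]. The upper bound rests on an analysis of piecewise polynomial interpolation for exact data, with $r=0$ treated separately, followed by repetition of observations.

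Our proof uses none of these steps. In Section 2 we bound the error of a moving average scheme path by path, for all $r$ at once. In Section 3 a single counting inequality gives the lower bound for all $N$ and $\varphi$, without any conditional distribution or optimal design. These two sections contain the whole proof. Section 4 is a supplement which recovers the order optimality of the two methods considered in [13].

The ingredients have known sources. The length scale, and the control of errors by Brownian oscillations and Gaussian maxima, are as in [13]. The operator in Section 2 is the iterated form of Tukey's "twicing" [17], also known as $L_2$-boosting [2, 8]. Disjoint bumps are standard in minimax lower bounds [16, Chap. 2]. Lemma 2 adapts the packing argument of Kuelbs and Li [5] for small balls, together with the symmetrization behind Borell's inequality for shifted balls. Related uses of translations in estimation appear in Lugosi and Mendelson [6, Sect. 4] and in bounds of Ziv–Zakai type [3]. What shortens the lower bound here is to apply the packing argument to the pair $(f,x)$, in directions that do not change $y$.

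For $\sigma>0$ we use throughout the notation

$$\delta=\left(\frac{\sigma^2}{n}\right)^{\frac1{2r+2}},\qquad \varepsilon=\delta^{r+1/2}=\frac{\sigma}{\sqrt{n\delta}}=\left(\frac{\sigma}{\sqrt n}\right)^{\frac{2r+1}{2r+2}}. \tag{1}$$

Thus the rate to be proved is $\varepsilon\ln^{1/2}n$.

## 2. THE UPPER BOUND

We begin with two standard estimates. Let

$$\omega(\tau)=\max\{|W(t)-W(s)| : s,t\in[0,1],\ |t-s|\le\tau\}.$$

**Lemma 1.** *There is a constant $K$, depending only on $p$, with the following properties for all $n\ge2$.*

(a) *If $\xi_1,\dots,\xi_n$ are zero mean Gaussian variables with variances at most $\lambda^2$, not necessarily independent, then $(\mathbb E\max_i|\xi_i|^p)^{1/p}\le K\lambda\ln^{1/2}n$.*

(b) *If $1/n\le\tau\le1$, then $(\mathbb E\,\omega(\tau)^p)^{1/p}\le3K\sqrt\tau\,\ln^{1/2}n$.*

*Proof.* For (a) we use only the tail bound $\mathbb P(|\xi_i|>\lambda u)\le2e^{-u^2/2}$, $u\ge0$. Summing over $i$ gives

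$$\mathbb P\Big(\max_i|\xi_i|>\lambda\big(\sqrt{2\ln n}+u\big)\Big)\le2e^{-u^2/2},$$

and (a) follows by integration against $pu^{p-1}du$.

For (b), cover $[0,1]$ by the $\lceil1/\tau\rceil\le n$ intervals $[i\tau,(i+1)\tau]\cap[0,1]$. Let $\xi_i$ be the maximum of $|W(t)-W(i\tau)|$ on the $i$th interval. By the reflection principle, $\xi_i$ satisfies the same tail bound with $\lambda=\sqrt\tau$. Since $\omega(\tau)\le3\max_i\xi_i$, the claim follows. ∎

Take the equidistant information $N_n(f)=(f(1/n),f(2/n),\dots,f(1))$. Extend $f$ and $W$ by zero to $t<0$. Then $f$ is of class $C^r$ on $(-\infty,1]$, and the modulus of continuity of $f^{(r)}=W$ is still $\omega$. Likewise, regard $x$ and $y$ as functions on the grid $\{j/n: j\in\mathbb Z,\ j\le n\}$ that vanish for $j\le0$.

For functions on $(-\infty,1]$ or on the grid, define the moving average

$$(Sg)(t)=\frac1k\sum_{l=0}^{k-1}g(t-l/n),\qquad k=\lceil n\delta\rceil,$$

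and put

$$Q=I-(I-S)^{r+1}=\sum_{i=0}^r(I-S)^iS .$$

Our approximation is the step function

$$(\varphi_n(y))(t)=(Qy)(\lfloor nt\rfloor/n).$$

**Theorem 1.** *There is $C=C(r,p)$ such that for $\sigma>0$ and $n\ge n_0(r,\sigma)$,*

$$e^p_\infty(r,\sigma;\varphi_n,N_n)\le C\varepsilon\ln^{1/2}n .$$

*Proof.* Let $n\ge2$ be so large that $1/n\le\delta\le\min(1,\sigma^2)$, and put $\tau=k/n$. Then $\delta\le\tau\le\min(1,2\delta)$. For $t\in[0,1]$ and $t'=\lfloor nt\rfloor/n$ we have

$$f(t)-(\varphi_n(y))(t)=\big(f(t)-f(t')\big)+\big((I-S)^{r+1}f\big)(t')-(Qx)(t').$$

The first term is a value of $g=f-f(\cdot-s)$, where $s=t-t'\in[0,1/n)$. Since $g$ vanishes on $(-\infty,0]$, integrating $r$ times gives

$$\|g\|_\infty\le\|g^{(r)}\|_\infty\le\omega(1/n).$$

For the second term, note that $S$ commutes with differentiation, and that $\|(I-S)u\|_\infty\le\tau\|u'\|_\infty$ for $u\in C^1$ by the mean value theorem. Applying this $r$ times, we get

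$$\|(I-S)^{r+1}f\|_\infty\le\tau^r\|(I-S)W\|_\infty\le\tau^r\omega(\tau).$$

For the third term, $I-S$ has norm at most $2$, so $\|Qx\|_\infty\le2^{r+1}\|Sx\|_\infty$. Altogether,

$$\|f-\varphi_n(y)\|_\infty\le\omega(1/n)+\tau^r\omega(\tau)+2^{r+1}\max_{1\le j\le n}|(Sx)(j/n)| .$$

Each $(Sx)(j/n)$ is a zero mean Gaussian variable with variance at most $\sigma^2/k$. Hence Lemma 1 yields

$$e^p_\infty(r,\sigma;\varphi_n,N_n)\le K\left(\frac3{\sqrt n}+3\tau^{r+1/2}+2^{r+1}\frac{\sigma}{\sqrt k}\right)\ln^{1/2}n .$$

By (1), the inequalities $\delta\le\sigma^2$, $\tau\le2\delta$ and $k\ge n\delta$ give, respectively, $n^{-1/2}\le\varepsilon$, $\tau^{r+1/2}\le2^{r+1/2}\varepsilon$ and $\sigma/\sqrt k\le\varepsilon$. ∎

## 3. THE LOWER BOUND

In this section $\mathbb P$ is the joint law of $(f,x)$ on $F^r\times\mathbb R^n$. By a *shift* we mean a pair $v=(h,z)$, where $h$ is a $C^\infty$ function with support in $(0,1)$ and $z\in\mathbb R^n$. Put

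$$|v|^2=\int_0^1\big(h^{(r+1)}(t)\big)^2dt+\frac1{\sigma^2}\sum_{j=1}^nz_j^2,\qquad Z_v=\int_0^1h^{(r+1)}\,dW+\frac1{\sigma^2}\sum_{j=1}^nz_jx_j .$$

Adding $v$ to $(f,x)$ adds $h^{(r)}$ to $W$ and $z$ to $x$. The Cameron–Martin formula (see, e.g., [1, Sect. 2.4]) therefore states that, for every measurable set $A$,

$$\mathbb P(A\pm v)=e^{-|v|^2/2}\int_Ae^{\mp Z_v}\,d\mathbb P. \tag{2}$$

**Lemma 2.** *Let $v_1,\dots,v_m$ be shifts with $\frac1m\sum_{i=1}^m|v_i|^2\le2\ln m$. If the $2m$ translates $A\pm v_i$ of a measurable set $A$ are pairwise disjoint, then $\mathbb P(A)\le1/2$.*

*Proof.* By (2), the inequality $e^Z+e^{-Z}\ge2$, and the convexity of the exponential,

$$
\begin{aligned}
1&\ge\sum_{i=1}^m\big(\mathbb P(A+v_i)+\mathbb P(A-v_i)\big)\ge2\,\mathbb P(A)\sum_{i=1}^me^{-|v_i|^2/2}\\
&\ge2m\,\mathbb P(A)\exp\Big(-\frac1{2m}\sum_{i=1}^m|v_i|^2\Big)\ge2\,\mathbb P(A).\qquad∎
\end{aligned}
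$$

We apply the lemma to the event that the error is small.

**Theorem 2.** *There is $c=c(r)>0$ such that for $\sigma>0$ and $n\ge n_0(r,\sigma)$,*

$$e^p_\infty(r,\sigma;n)\ge c\,\varepsilon\ln^{1/2}n .$$

*Proof.* Let $N$ and $\varphi$ be arbitrary. Since $\varphi$ may ignore observations, we can assume that $N$ has exactly $n$ points. Let $n$ be so large that $m=\lfloor1/\delta\rfloor\ge2$. Then $m\delta\ge1/2$.

Fix $\psi\in C^\infty(\mathbb R)$ with support in $(0,1)$ and $\|\psi\|_\infty=1$, and let $B=\int(\psi^{(r+1)})^2$. Define

$$a=\varepsilon\sqrt{\frac{2\ln m}{B+2}},\qquad h_i(t)=a\,\psi(t/\delta-i+1),\qquad v_i=(h_i,-N(h_i)),\qquad1\le i\le m .$$

The bumps $h_i$ have height $a$ and disjoint supports in $(0,1)$. Hence $\sum_ih_i(t_j)^2\le a^2$ wherever the point $t_j$ lies. Using (1), we obtain

$$\frac1m\sum_{i=1}^m|v_i|^2\le\frac{Ba^2}{\delta^{2r+1}}+\frac{na^2}{m\sigma^2}=\Big(B+\frac1{m\delta}\Big)\frac{a^2}{\varepsilon^2}\le2\ln m .$$

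Now let

$$\Delta(f,x)=f-\varphi(N(f)+x),\qquad A=\{(f,x):\|\Delta(f,x)\|_\infty<a/2\}.$$

Adding $\pm v_i$ to $(f,x)$ does not change the data $N(f)+x$, so it adds exactly $\pm h_i$ to $\Delta$. Thus $\Delta$ maps $A\pm v_i$ into the open ball of radius $a/2$ about $\pm h_i$. These $2m$ balls are pairwise disjoint, because their centers are at distance at least $a$ from each other. Therefore the sets $A\pm v_i$ are pairwise disjoint as well.

Lemma 2 gives $\mathbb P(A)\le1/2$, and so

$$e^p_\infty(r,\sigma;\varphi,N)\ge\mathbb E\,\|\Delta\|_\infty\ge\frac a4=\frac\varepsilon4\sqrt{\frac{2\ln m}{B+2}} .$$

Finally, $\ln m/\ln n\to1/(2r+2)$ for fixed $\sigma$. Hence $\ln m\ge(\ln n)/(4r+4)$ for $n\ge n_0(r,\sigma)$. ∎

Theorems 1 and 2 together prove the Main Theorem.

*Remark 1.* The same argument gives the known lower bound for $\sigma=0$. Among $2n$ disjoint bumps of width $1/(2n)$ and height $a$, at least $n$ vanish at all the points $t_j$. Use $m=n$ of these as shifts of $f$ alone, omitting the noise terms from (2). The choice $Ba^2(2n)^{2r+1}=2\ln n$ then gives $e^p_\infty(r,0;n)\ge a/4$, which has order $n^{-(r+1/2)}\ln^{1/2}n$.

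## 4. REPETITIVE OBSERVATIONS AND SMOOTHING SPLINES

Plaskota [13] also showed that two familiar methods attain the optimal rate. Both statements follow quickly from Section 2.

The first method uses the information $N_n$. It is the smoothing spline $\varphi_{\rm spl}(y)$, which minimizes

$$\sigma^2\int_0^1\big(g^{(r+1)}(t)\big)^2dt+\sum_{j=1}^n\big(y_j-g(j/n)\big)^2$$

over $g\in F^r\cap W_2^{r+1}(0,1)$. We use the classical identity $\varphi_{\rm spl}(y)=\mathbb E(f\mid y)$; see [4] and [11, Sect. 3.6].

The second method observes each of the points $1/m,2/m,\dots,1$ exactly $k=\lfloor n/m\rfloor$ times, where $m\le n$ is a multiple of $\max(r,1)$. It averages the observations at each point and assigns the value $0$ to the point $0$. On each interval $[ir/m,(i+1)r/m]$ it interpolates these values by a polynomial of degree at most $r$. For $r=0$ it uses on $[i/m,(i+1)/m)$ the value at $i/m$.

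**Theorem 3.** *Let $\sigma>0$, and let $m$ be the least multiple of $\max(r,1)$ with $m\ge1/\delta$. For $n\ge n_0(r,\sigma)$, both methods have error at most $C(r,p)\,\varepsilon\ln^{1/2}n$.*

*Proof.* For the spline, let $\Delta=f-\varphi_n(y)$. Then $f-\varphi_{\rm spl}(y)=\Delta-\mathbb E(\Delta\mid y)$. By Jensen's inequality the error of $\varphi_{\rm spl}$ is at most twice that of $\varphi_n$, and Theorem 1 applies.

For the second method, consider one interpolation interval. Let $T$ be the Taylor polynomial of $f$ of degree $r$ at its left end. On this interval $|f-T|$ is at most $m^{-r}\omega(1/m)$ times a constant depending only on $r$. Interpolation reproduces $T$, and its Lebesgue constant also depends only on $r$. The uniform error is therefore at most

$$C(r)\Big(m^{-r}\omega(1/m)+\max_{1\le i\le m}|\bar x_i|\Big),$$

where $\bar x_i\sim\mathcal N(0,\sigma^2/k)$ is the averaged noise at $i/m$. By Lemma 1, the average error is at most

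$$C(r,p)\big(m^{-(r+1/2)}+\sigma/\sqrt k\big)\ln^{1/2}n. \tag{3}$$

Since $m\delta\to1$ and $k/(n\delta)\to1$ as $n\to\infty$, the claim follows from (1). ∎

*Remark 2.* The bound (3) holds for every admissible $m$ and also for $\sigma=0$. Taking $m$ as large as possible gives an error of order at most $n^{-(r+1/2)}\ln^{1/2}n$ for exact data, which matches Remark 1.
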